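# One-way transitions between the modes of delay-driven single-bump replay

Claude

*Autonomous unpublished manuscript*

## Abstract

During rest, hippocampal circuits reactivate learned sequences in both directions and at several speeds. Reich et al. recently reproduced this in a delay-coupled neural field on a ring, where a bump of activity travels in one of a discrete set of modes. Their stability analysis is local and does not determine which modes can turn into which. We answer this question for their reduced model without input or noise, for every delay and every kernel phase that is not a multiple of $\pi$. The distance traveled by the bump during the last delay, plus its lag behind the recurrent drive, never increases. Every solution with a piecewise smooth history locks to one direction in finite time, and this length then equals one of a discrete set of levels. The levels alternate between forward and reverse replay, and some solution passes from one level to another if and only if the second is lower. The monotonicity also holds in the unreduced field, trained on any stimulus that excites a single arc, as long as the activity remains one bump with transversal edges. The locking holds there if the edges stay uniformly steep.

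## I. Introduction

Sequences of hippocampal activity that occur during behavior reappear later, sometimes in reverse order [1]. Reich, Cook, Obermayer and Vilimelis Aceituno [2] showed that a temporally asymmetric learning rule can support both directions if the recurrent signal is delayed. In their model, a bump travels around a ring, and its possible speeds are indexed by an integer cycle count. They reduce the field to its first Fourier mode and give a sufficient condition for the linear stability of each speed.

In their simulations, a fast replay decays into a slower one, and a noisy reverse replay turns into a forward one. A local analysis cannot say whether such transitions have a preferred direction. It leaves open whether a replay can climb to a faster mode by itself, return to a mode it has left, or change direction forever.

In this study, we ask which transitions are possible without input. We show that the edges of the bump pursue a delayed, rotated copy of its center. Pursuit shortens paths, which gives a Lyapunov functional (Theorem 1). Unless the kernel phase is a multiple of $\pi$, this functional reaches one of a discrete set of levels in finite time, and the bump then keeps its direction (Theorem 2). In the reduced model, every descent between levels occurs for some history (Theorem 3).

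For the reduced model, these results need neither a long delay nor closeness to a traveling wave, and they allow the amplitude to pass through zero. For the unreduced field, Theorem 1 assumes a single bump with transversal edges, and Theorem 2 assumes in addition that the edges stay uniformly steep.

## II. Neural Field Model and Edge Dynamics

### A. Field and learned kernel

Let $T$ be the stimulus period, $\tau_r$ the rate time constant and $\tau_d>0$ the delay. We rescale the ring to length $2\pi$, measure time in units of $\tau_r$, and set
$$
d=\frac{\tau_d}{\tau_r},\qquad \nu=\frac{2\pi\tau_r}{T},\qquad \delta=\frac{2\pi\tau_d}{T},\qquad \theta=\frac{\pi}{2}+\delta .
$$
With frozen weights and no input, the model of Ref. [2] reads
$$
\partial_t r=-r+S,\qquad S=\sigma(h),\qquad h(x,t)=\int_0^{2\pi} w(x-y)\,r(y,t-d)\,dy, \tag{1}
$$
where $\sigma$ is the Heaviside function. For $-d\le t<0$, the response $S$ is imposed by a cue, and $r(\cdot,-d)$ takes values in $[0,1]$.

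During training, the rate is a traveling profile $R(x-\nu t)$. In real space, the equilibrium of the differential Hebbian rule found in Ref. [2] is a positive multiple of
$$
w(x)=-K'(x-\delta),\qquad K(x)=\int_0^{2\pi}R(y)R(y+x)\,dy .
$$
We assume that the training stimulus is positive on exactly one proper arc, as a sinusoid is. Then $K$ is even and $C^2$, and there are constants with
$$
0<\kappa_1\le -\frac{K'(x)}{\sin x}\le\kappa_2\qquad(0<x<\pi) \tag{2}
$$
(Appendix A). We use no other property of the stimulus.

### B. Edges of a single bump

We call a solution *single-bump* if two conditions hold:

- The cue activates one proper arc with piecewise $C^1$ endpoints.
- For $t\ge0$, the function $h(\cdot,t)$ has exactly two zeros, both simple.

It has *uniformly steep edges* if $|\partial_xh|$ at these zeros is bounded away from zero over all $t\ge0$. Functions with jumps are taken to be right-continuous throughout.

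Let $(a(t),b(t))$ be the active arc, with width $L=b-a$ and center $\varphi=(a+b)/2$. We define the *target*
$$
m(t)=\theta+\varphi(t-d). \tag{3}
$$
Equation (1) gives $\partial_th=-h+I$ with
$$
I(x,t)=K\big(x-\delta-b(t-d)\big)-K\big(x-\delta-a(t-d)\big).
$$
By Eq. (2), $K(x)$ is a function of $\cos x$ with derivative in $[\kappa_1,\kappa_2]$. The mean value theorem and the formula for a difference of cosines therefore yield
$$
I(x,t)=2\kappa(x,t)\,\sin\frac{L(t-d)}{2}\,\cos\big(x-m(t)\big),\qquad \kappa\in[\kappa_1,\kappa_2]. \tag{4}
$$
Whatever its width, the bump thus excites exactly the half ring centered at the target.

We introduce the shifted edges $\alpha_-=a+\pi/2$ and $\alpha_+=b-\pi/2$. Differentiating $h=0$ along each edge, as in Amari's method [3], gives
$$
\dot\alpha_\pm=c_\pm(t)\sin(m-\alpha_\pm),\qquad \varphi=\frac{\alpha_++\alpha_-}{2},\qquad |\alpha_+-\alpha_-|<\pi . \tag{5}
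$$
Here $c_\pm=2\kappa\sin(L(t-d)/2)/|\partial_xh|>0$, evaluated at the respective edge. Equation (5) involves no approximation. All higher harmonics are contained in the positive factors $c_\pm$.

### C. Reduced model

For $K=\cos$ and half-ring cues, we have $h=2\,\mathrm{Re}(ze^{-ix})$, and the field becomes
$$
\dot z=-z+e^{im(t)},\qquad \varphi(t)=\arg z(t)\quad(t\ge0), \tag{6}
$$
with $m$ given by Eq. (3). Up to conjugation, scaling, rotation and a time shift, this is the amplitude–phase system of Ref. [2]. In Eq. (6) we allow any real $\theta$, which covers other learning rules and any constant value of the phase correction used there.

The initial data are $z(0)\neq0$ and a piecewise $C^1$ history $\varphi$ on $[-d,0)$. Where $z\ne0$, Eq. (5) holds with $\alpha_\pm=\varphi$ and $c_\pm=1/|z|$.

If $z(t_0)=0$, then
$$
z(t_0+s)=s\,e^{im(t_0\pm)}+o(s)\qquad(s\to0^\pm). \tag{7}
$$
Hence zeros are isolated and $\varphi$ has one-sided limits at them. Solving Eq. (6) one delay at a time therefore gives a unique solution for all $t\ge0$.

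## III. Replay Length and Replay Levels

Let $\ell_\pm(t)\in[0,\pi]$ be the distance on the circle between $\alpha_\pm(t)$ and $m(t)$. We write $\mathrm{Var}(\varphi;J)$ for the distance traveled by $\varphi$ during $J$, with each jump counted by its length on the circle. We define the *replay length*
$$
V(t)=\mathrm{Var}\big(\varphi;(t-d,t]\big)+\frac{\ell_+(t)+\ell_-(t)}{2}. \tag{8}
$$

Consider one edge and drop its index. Where $\sin(m-\alpha)\neq0$, Eq. (5) gives
$$
\dot\ell=\operatorname{sgn}\big(\sin(m-\alpha)\big)\,\dot m-|\dot\alpha| .
$$
Where the sine vanishes, $\dot\alpha=0$ and $|\dot\ell|\le|\dot m|$. Thus $\dot\ell\le|\dot m|-|\dot\alpha|$ almost everywhere. A jump of $m$ raises $\ell$ by at most the length of the jump. For $0\le t_1<t_2$ we obtain
$$
\ell(t_2)+\mathrm{Var}\big(\alpha;(t_1,t_2]\big)\le \ell(t_1)+\mathrm{Var}\big(m;(t_1,t_2]\big). \tag{9}
$$

In the reduced model, this argument applies between the zeros of $z$, and it bounds the variation of $\varphi$ up to each zero. At a zero, Eq. (7) shows that $\ell$ drops from $\pi$ to $0$, while $\varphi$ jumps by at most $\pi$. By induction over delay intervals, $\varphi$ is piecewise absolutely continuous and Eq. (9) holds across zeros as well.

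We now average Eq. (9) over the two edges. The variation of $\varphi$ is at most the average variation of $\alpha_\pm$, and the variation of $m$ is that of $\varphi$ one delay earlier. This proves our first result.

**Theorem 1.** *The replay length $V$ is nonincreasing along every solution of the reduced model (6). It is nonincreasing along a solution of the field (1) for as long as that solution is single-bump.*

To relate $V$ to the replay modes, we set
$$
\Theta_k=\theta+2\pi k,\qquad k\in\mathbb Z .
$$
A solution is *on level $k$ at time $t$* if $\varphi$ is continuous and strictly monotone on $[t-d,t]$, and both lags
$$
\psi_\pm=\Theta_k+\varphi(t-d)-\alpha_\pm(t)
$$
lie in $(0,\pi)$ for increasing $\varphi$, or in $(-\pi,0)$ for decreasing $\varphi$. In that case
$$
\varphi(t)-\varphi(t-d)+\frac{\psi_++\psi_-}{2}=\Theta_k , \tag{10}
$$
and the displacement and the lags have the same sign. Hence $V(t)=|\Theta_k|$, and the sign of $\Theta_k$ is the direction of replay. We call level $j$ *lower* than level $k$ if $|\Theta_j|<|\Theta_k|$.

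Suppose that $\theta\notin\pi\mathbb Z$. Then the numbers $|\Theta_k|$ are distinct, and in increasing order they alternate between the two directions. For the default parameters of Ref. [2], they begin with $11\pi/14$ (forward), $17\pi/14$ (reverse) and $39\pi/14$ (forward).

In the reduced model, level $k$ contains the traveling wave with cycle count $k$ of Ref. [2],
$$
z=\frac{e^{i\omega t}}{\sqrt{1+\omega^2}},\qquad \omega d+\arctan\omega=\Theta_k .
$$
Lower levels therefore have slower waves. The unreduced field also has a single-bump wave on every level (Appendix A).

## IV. Global Replay Analysis

Theorem 1 alone would allow a bump to reverse infinitely often, with $V$ converging to an arbitrary value. The next result excludes this.

**Theorem 2.** *Let $\theta\notin\pi\mathbb Z$. Consider any solution of the reduced model, or any single-bump solution of the field with uniformly steep edges. There are an integer $k$ and a time $t_*$ such that the solution is on level $k$ for all $t\ge t_*$, with $|\dot\varphi|$ bounded away from zero. Moreover, $|\Theta_k|\le V(0)$. A solution that is on the lowest level at some time stays on it from then on.*

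The proof has two parts. Appendix B shows that if a lag approached $0$ or $\pi$ at late times, the bump would almost rest for a whole delay, which is possible only for $\theta\in\pi\mathbb Z$. This argument needs bounds on $c_\pm$. Appendix C supplies them for the reduced model by showing that its amplitude eventually stays away from zero.

By Theorem 1, no solution passes to a higher level. In the reduced model, this is the only restriction.

**Theorem 3.** *Let $d>0$, $\theta\notin\pi\mathbb Z$ and $j\neq k$. The reduced model has a solution that is on level $k$ at time $0$ and on level $j$ at a later time if and only if $|\Theta_j|<|\Theta_k|$. The later time can be taken to be $2d$.*

The construction in Appendix D uses the low-pass filter in the rate equation. A sufficiently quick turn of the target by $\beta-2\pi$ has almost the same effect as a jump by $+\beta$. A history that moves in one direction can therefore drive the bump in the other. The length needed for this is exactly that of the next higher level.

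For the learned phase $\theta=\pi/2+\delta$, these results single out one direction. If $\tau_d<T/4$, the lowest level is forward. In the reduced model it can then be reached from every reverse level, and it is never left. If $T/4<\tau_d<3T/4$, the same holds with the directions exchanged, although the learning rule is still causal.

## V. Robustness

### A. Perturbed targets

Suppose that an input or a drift of the kernel phase displaces the target to $m(t)+\xi(t)$, with $\xi$ piecewise $C^1$. We measure the lags from the displaced target. Equation (9) then gives
$$
V(t_2)\le V(t_1)+\mathrm{Var}\big(\xi;(t_1,t_2]\big).
$$
If $\xi$ vanishes at $t_1$ and $t_2$, climbing from level $k$ to level $j$ thus requires a total displacement of at least $|\Theta_j|-|\Theta_k|$. For $\tau_d<T/4$, turning the slowest forward replay into a reverse one costs at least $\pi(1-4\tau_d/T)$.

### B. Smooth activation

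For the cosine kernel and a bounded, continuous, strictly increasing activation function, the drive in Eq. (6) is multiplied by a positive continuous function of $|z(t-d)|$. This changes only the factors $c_\pm$. Theorem 1 therefore holds as long as $z\ne0$, and Theorem 2 holds if $\inf_t|z(t)|>0$.

### C. Exceptional phases

The condition $\theta\notin\pi\mathbb Z$ cannot be dropped from Theorem 2. If $e^{i\theta}=\pm1$, a real $z(0)$ and a history with values in $\{0,\pi\}$ give a real solution of Eq. (6). Its bump may flip between two opposite positions, but it never travels.

## VI. Discussion

We have shown that, outside the exceptional phases, the replay levels of the reduced model are totally ordered by the transitions between them. Every solution ends on one level, and none returns to a level after visiting a different one.

### A. Relation to previous work

The model, its reduction, the discrete speeds and their linear stability analysis are due to Reich et al. [2]. Parks and Kilpatrick [4] found discrete bump speeds in two delay-coupled rings, and used delayed interface equations to study their stability and input-driven switching. Coexisting rotating waves are a general feature of delay equations with rotational symmetry [5]. To our knowledge, these works do not give a global ordering of autonomous transitions.

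Two known ideas lie behind Theorem 1. The first is that pursuit shortens paths, as in Bruckstein's model of ant trails [6] and in cyclic pursuit on manifolds [7]. The second is the count of sign changes that Mallet-Paret and Sell use as a Lyapunov function for scalar and cyclic delay equations [8,9]. This count yields Morse decompositions, recently also for state-dependent delays [10].

For a half-ring bump, $V/\pi$ is an average of such counts. It is the mean number of threshold crossings per neuron during the last delay, plus the fraction of neurons whose drive opposes their state. Our additions are the exact pursuit form (5) for learned kernels, the finite-time locking without an amplitude assumption in the reduced model, and the realization of every descent.

### B. Biophysical relevance

Let $\theta=\pi/2+\delta$ and $\tau_d<T/4$. Let $v=(\varphi(t)-\varphi(t-d))/\delta$ be the speed averaged over one delay, relative to the stimulus. After locking, Eq. (10) implies that reverse replay has
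$$
|v|>\frac{T}{4\tau_d}-1,
$$
and that $v$ avoids the band $[1+T/4\tau_d,\;1+3T/4\tau_d]$. These bounds apply to every solution in Theorem 2, whatever the stimulus shape and whether or not the speed is constant.

The replay length also limits what a cue can do. Suppose that the reduced model is driven to its steady state by the time-reversed stimulus and released at $t=0$. Then $\varphi(t)=-\nu t$ for $t<0$, and $z(0)=e^{i(\theta+\delta)}/(1-i\nu)$. Put $p=\delta+\arctan\nu$. The history and the lag together contribute $p$ to $V(0)$. If $\theta+p<\pi$, the jump at release contributes $\theta+p$, so
$$
V(0)=\theta+2p<2\pi-\theta=|\Theta_{-1}| .
$$
The solution is then never on a reverse level and ends in forward replay. This happens whenever
$$
8\tau_d+4\tau_r\le T .
$$
The default parameters of Ref. [2] ($T=35$ ms, $\tau_d=5$ ms, $\tau_r=2$ ms) lie outside this range. The physiological estimates quoted there ($T\approx100$ ms, $\tau_d\approx6$ ms, $\tau_r=2$ ms) lie inside it. With those values, a sustained reversed stimulus at its original speed cannot start reverse replay in the reduced model.

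### C. Limitations

We have not proved that a single bump stays single in the unreduced field, and our results do not apply after it splits. Theorem 2 fixes the direction and the level, but does not assert convergence to a constant speed. Theorem 3 uses specially chosen histories. Unless level $j$ is the lowest, it does not assert that the solution stays there.

## Appendix A: Learned kernel and traveling waves

**Proof of Eq. (2).** The profile $R$ solves $R-\nu R'=\mathbf 1_A$, where $A$ is the stimulated arc. It is Lipschitz and nonconstant. Hence $K$ is $C^2$, and $K''(0)=-\int R'^2<0$.

Comparing Fourier coefficients gives $K=\Lambda*E$. Here $\Lambda$ is the autocorrelation of $\mathbf 1_A$, and $E(x)$ is a positive multiple of $\cosh((\pi-|x|)/\nu)$ for $|x|\le\pi$. The function $\Lambda$ is even and Lipschitz, and it is nonincreasing and nonconstant on $[0,\pi]$. For $x,y\in(0,\pi)$, the point $x-y$ is closer to $0$ on the circle than $x+y$. Therefore
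$$
K'(x)=\int_0^\pi\Lambda'(y)\big[E(x-y)-E(x+y)\big]dy<0,
\qquad
K''(\pi)=2\int_0^\pi\Lambda'(y)E'(\pi-y)\,dy>0 .
$$
So $-K'(x)/\sin x$ extends to a positive continuous function on $[0,\pi]$.

**Waves on every level.** The following standard construction shows that the single-bump hypothesis can be met on each level. A half ring moving at speed $\omega>0$ produces a drive $I(y)$, where $y=x-m(t)$. This drive has the sign of $\cos y$ and satisfies $I(y+\pi)=-I(y)$. The periodic response solves $H-\omega H'=I$, so $H(y)$ is a positive multiple of $\int_0^\pi e^{-u/\omega}I(y+u)\,du$.

It follows that $H(y+\pi)=-H(y)$ and $H(-\pi/2)>0>H(\pi/2)$. Every zero between these two points has $H'=-I/\omega<0$, so there is exactly one. The active set is thus a half ring with simple edges that lags the target by some $\psi(\omega)\in(0,\pi)$. The lag is continuous in $\omega$ and tends to $0$ as $\omega\to0$. Hence $\omega d+\psi(\omega)=\Theta_k$ has a solution for each $\Theta_k>0$. Reflection handles $\Theta_k<0$.

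## Appendix B: Proof of finite-time locking

**Uniform bounds.** For large $t$, the lifts $\alpha_\pm$ and $m$ are locally absolutely continuous, and there are constants $C,\eta>0$ with
$$
C^{-1}\le c_\pm\le C,\qquad |\alpha_+-\alpha_-|\le\pi-\eta . \tag{B1}
$$
In the reduced model, this follows from $|z|\le\max(1,|z(0)|)$ and Appendix C.

In the field, $w'$ is continuous and $0\le r\le1$. Hence $\partial_xh$ is bounded and equicontinuous in $x$, uniformly in $t$. At the two edges it has opposite signs and is bounded away from zero. The width $L$ therefore stays in a compact subset of $(0,2\pi)$, which gives Eq. (B1).

**Dissipation.** In this appendix we write $\psi_\pm=m-\alpha_\pm$. The functions
$$
D_\pm=|\dot m|-|\dot\alpha_\pm|-\dot\ell_\pm,\qquad D_0=\frac{|\dot\alpha_+|+|\dot\alpha_-|}{2}-|\dot\varphi|
$$
are nonnegative, and $-\dot V=D_0+(D_++D_-)/2$. Since $V\ge0$, all three are integrable up to $t=\infty$.

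**The lags avoid multiples of $\pi$.** Suppose that $\sin\psi(t_n)\to0$ for one edge and some $t_n\to\infty$. Along a subsequence, either $\ell(t_n)\to0$ or $\ell(t_n)\to\pi$. We use $|\dot\alpha|\le C\min(\ell,\pi-\ell)$.

In the first case, let $J_n=[t_n-2d,t_n]$. For $t\in J_n$,
$$
\ell(t)+\int_t^{t_n}|\dot m|=\ell(t_n)+\int_t^{t_n}\big(|\dot\alpha|+D\big)\le o(1)+C\int_t^{t_n}\ell .
$$
In the second case, let $J_n=[t_n,t_n+2d]$. For $t\in J_n$, the same identity gives
$$
\pi-\ell(t)+\int_{t_n}^{t}|\dot m|\le o(1)+C\int_{t_n}^{t}(\pi-\ell).
$$
In both cases, Gronwall's inequality yields $\int_{J_n}|\dot m|\to0$, that is, $\int_{J_n-d}|\dot\varphi|\to0$.

The integrability of $D_0$ and Eq. (B1) now imply
$$
\int_{J_n-d}\big(|\sin\psi_+|+|\sin\psi_-|\big)\to0 .
$$
We choose $s_n$ in the second half of $J_n-d$ such that both sines tend to zero at $s_n$. Since $|\psi_+-\psi_-|\le\pi-\eta$, both lags are within $o(1)$ of the same multiple of $\pi$. But their mean is
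$$
\theta-\big(\varphi(s_n)-\varphi(s_n-d)\big)=\theta+o(1).
$$
This contradicts $\theta\notin\pi\mathbb Z$.

**Locking.** We conclude that, for large $t$, each $\dot\alpha_\pm$ has a fixed sign and is bounded away from zero. If the signs differed, then $D_0=\min(|\dot\alpha_+|,|\dot\alpha_-|)$ would not be integrable. So they agree.

Since $|\psi_+-\psi_-|<\pi$, both lags stay in one interval between consecutive multiples of $\pi$. For a fixed $k$, both $\psi_\pm+2\pi k$ therefore lie in $(0,\pi)$ or both lie in $(-\pi,0)$, according to the direction of motion. One delay later the solution is on level $k$, and it stays there. Theorem 1 gives $|\Theta_k|\le V(0)$.

**The lowest level.** Suppose that the solution is on the lowest level at time $t_1$. Since $V$ is nonincreasing and ends at a level, it is constant from then on. In the reduced model, $\ell\le V<\pi$, so $z$ has no further zeros.

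Thus $D_\pm=0$ for $t\ge t_1$, and
$$
\dot\ell_\pm\ge-c_\pm\min(\ell_\pm,\pi-\ell_\pm),
$$
with $c_\pm$ locally bounded. By Gronwall's inequality, $\ell_\pm$ cannot reach $0$. If it reached $\pi$, it would stay there forever, which we have excluded. Both lags therefore remain in their interval, and the solution remains on its level. ∎

## Appendix C: Lower bound on the amplitude

We show that $\liminf_{t\to\infty}|z(t)|>0$ for every solution of Eq. (6) with $\theta\notin\pi\mathbb Z$. The proof uses only Theorem 1.

**A limit solution.** Suppose that $z(t_n)\to0$ with $t_n\to\infty$, and let $V_\infty=\lim V(t)$. The function $z$ is bounded and Lipschitz, and $\varphi$ has variation at most $V(0)$ per delay. By the Arzelà–Ascoli and Helly theorems, we can pass to a subsequence along which, on $\mathbb R$:

- $z(t_n+\cdot)\to\zeta$ locally uniformly;
- $e^{im(t_n+\cdot)}\to F$ pointwise, where $|F|=1$ and $F$ has locally bounded variation;
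- the variation measures of $\varphi(t_n+\cdot)$ converge vaguely to a measure $\mu$.

We replace $F$ by its right-continuous version. Let $\mathcal Z$ be the zero set of $\zeta$, which contains $0$. Then $\dot\zeta=-\zeta+F$ almost everywhere, and
$$
F(t+d)=e^{i\theta}\frac{\zeta(t)}{|\zeta(t)|}\qquad(t\notin\mathcal Z). \tag{C1}
$$

For $t\notin\mathcal Z$, let $\lambda(t)\in[0,\pi]$ be the angle between $\zeta(t)$ and $F(t)$. As in Eq. (7), each zero $t$ is isolated and has $\lambda(t-)=\pi$ and $\lambda(t+)=0$. We call the components of $\mathbb R\setminus\mathcal Z$ *gaps*. By dominated convergence, $\mu$ has density $\sin\lambda/|\zeta|$ on each gap.

Passing to the limit in Eq. (8) outside a countable set, and then taking one-sided limits, gives for every $t$
$$
\mu\big((t-d,t]\big)+\lambda(t+)=V_\infty=\mu\big([t-d,t)\big)+\lambda(t-). \tag{C2}
$$
The atoms $M(t)=\mu(\{t\})$ therefore satisfy
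$$
\begin{aligned}
&M(t)=M(t-d)+\pi &&(t\in\mathcal Z),\\
&M(t)=0,\quad M(t-d)=\lambda(t+)-\lambda(t-)\le\pi &&(t\notin\mathcal Z).
\end{aligned} \tag{C3}
$$
For $s<s'$ in the same gap, Eq. (C2) also gives
$$
\lambda(s'-)-\lambda(s+)\ge-\int_s^{s'}\frac{\sin\lambda}{|\zeta|}. \tag{C4}
$$

**A zero is not repeated after one delay.** If $t$ and $t+d$ were both zeros, then $M(t+d)\ge2\pi$. By Eq. (C3), $t+2d$ would be a zero as well, and inductively $M(t+nd)\ge(n+1)\pi$. This contradicts $M\le V_\infty$. For every $t\in\mathcal Z$ we thus have $t+d\notin\mathcal Z$, and Eq. (C3) forces
$$
M(t)=\pi,\qquad M(t-d)=0,\qquad \lambda\big((t+d)-\big)=0,\qquad\lambda\big((t+d)+\big)=\pi . \tag{C5}
$$

**Each zero produces a straight excursion.** Let $t\in\mathcal Z$, and consider the gap containing $t+d$. We apply Gronwall's inequality to Eq. (C4), backward from $t+d$ with $\sin\lambda\le\lambda$, and forward with $\sin\lambda\le\pi-\lambda$. This gives $\lambda=0$ on the whole gap before $t+d$, and $\lambda=\pi$ on the whole gap after it.

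On this gap, $\zeta$ therefore stays on one ray and $F$ is parallel to it. We call such a gap *straight*. After $t+d$, the modulus $|\zeta|$ decreases at rate at least $1$, so the gap ends in another zero. The gap contains only one point of $\mathcal Z+d$, because $\lambda$ jumps only once in it.

**All late gaps are straight.** By the previous step, the nonnegative zeros form an infinite sequence $0=p_0<p_1<\cdots$. We define $f(n)$ by
$$
p_{f(n)}<p_n+d<p_{f(n)+1}.
$$
The map $f$ is strictly increasing, so $f(n)-n$ is nondecreasing. The interval $[p_n,p_n+d)$ contains $f(n)-n+1$ zeros, each with an atom of size $\pi$. By Eq. (C2), this number is at most $V_\infty/\pi$. Hence $f(n)-n$ is eventually constant, and every sufficiently late gap is straight.

**Contradiction.** If $p\in\mathcal Z$, then $p-d\notin\mathcal Z$, so $F$ is continuous at $p$ by Eq. (C1). The rays before and after $p$ are therefore opposite. For large $t$, both $\zeta$ and $F$ then lie on one fixed line through the origin. Equation (C1) gives $e^{i\theta}=\pm1$, contrary to our assumption. ∎

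## Appendix D: Construction of all descents

Necessity in Theorem 3 follows from Theorem 1. For sufficiency, complex conjugation allows us to assume that $\Theta:=\Theta_j>0$. Let $N$ be the integer with $(N-1)\pi<\Theta<N\pi$.

**A reference solution.** We first construct a solution with $z(0)>0$ and $\varphi(0)=0$ that has three properties:

1. On $[0,d)$, the target is a step function with successive values $m_1<\dots<m_N=\Theta$. With $m_0=0$, every increment $m_n-m_{n-1}$ lies in $(0,\pi)$.
2. We have $z\neq0$ on $[0,d]$, and $\Theta-\varphi(d)\in(0,\pi)$.
3. We have $\mathrm{Im}(\bar z\,e^{im})>0$ on $[d,2d]$.

Properties 2 and 3 imply that the lag $\Theta+\varphi(t-d)-\varphi(t)$ stays in $(0,\pi)$ on $[d,2d]$. Any solution with these two properties is therefore on level $j$ at time $2d$.

Put $Z=e^tz$ and $s=e^t-1$, so that $dZ/ds=e^{im}$. On $[0,d]$, we may thus choose $Z$ to be any polygon of length $e^d-1$, with $s$ as arclength. The directions of its sides define the history. Regarding $\varphi$ as a function of $s$, we set
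$$
Y(s)=\int_0^se^{i\varphi(u)}du,\qquad W(s)=\int_0^s\sin\big(\varphi(s)-\varphi(u)\big)\,du .
$$
Let $P$ be the endpoint of the polygon. Integrating Eq. (6) over the next delay gives $Z(d+t)=P+e^{d+i\Theta}Y(s)$. Property 3 becomes
$$
\mathrm{Im}\big(\bar P\,e^{i(\Theta+\varphi(s))}\big)+e^dW(s)>0\qquad(0\le s\le e^d-1). \tag{D1}
$$

For $N=1$, we take $Z=1+se^{i\Theta}$. Then $\varphi$ increases within $[0,\Theta)$. The first term in Eq. (D1) is positive and the second is nonnegative, so all three properties hold.

For $N\ge2$, we take a large $q$, a small $\epsilon>0$, and the vertices
$$
P_n=\rho\,q^ne^{in\beta}\quad(0\le n\le N-1),\qquad P=P_N=-i\,|P_{N-1}|\sin\epsilon\;e^{i\Theta},
$$
where
$$
\beta=\frac{\Theta-\pi+\epsilon}{N-1}\in(0,\pi)
$$
and $\rho>0$ normalizes the length. The polygon spirals outward and then returns close to the origin.

Side $n\le N-1$ has direction $n\beta+\arg(q-e^{-i\beta})$, and the last side has direction $\Theta$. Property 1 follows for large $q$ and small $\epsilon$. The phase increases by $\beta$ on each of the first $N-1$ sides and by $\pi/2-\epsilon$ on the last. It ends at $\Theta-\pi/2$, which gives property 2.

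It remains to check Eq. (D1). Write the value of $Y$ at the vertex $P_n$ as $Y_n=|Y_n|e^{i(n\beta-\gamma_n)}$, for $1\le n\le N-1$. As $q\to\infty$, the first $n-1$ sides have total length $O(|P_n|/q)$. Side $n$, divided by $P_n$, tends to the segment $[0,1]$. Dominated convergence gives $Y_n/P_n\to1$.

Put $\beta'=\max(\beta,\pi/2)$. We fix $q$ so large that $Y_n\ne0$ and $|\gamma_n|<\pi-\beta'$ for all these $n$ at $\epsilon=0$. On the first side, $W(s)>0$ for $s>0$. On the side after $P_n$, the contribution of that side to $W$ is nonnegative, so
$$
W(s)\ge|Y_n|\sin\big(\varphi(s)-n\beta+\gamma_n\big),\qquad 0\le\varphi(s)-n\beta\le\beta' . \tag{D2}
$$
Equality holds at $P_n$. If $W>0$ there, then $\gamma_n\in(0,\pi-\beta')$, and Eq. (D2) keeps $W$ positive up to the next vertex. By induction, $\gamma_n\in(0,\pi-\beta')$ for all $n\le N-1$.

The numbers $Y_n$ depend continuously on $\epsilon\ge0$. For small $\epsilon>0$, the function $W$ therefore has a positive lower bound, independent of $\epsilon$, on sides $2,\dots,N$ and on any part of the first side where $\varphi\ge\pi/2$.

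The first term in Eq. (D1) equals $|P_{N-1}|\sin\epsilon\,\cos\varphi(s)$. It is positive on the rest of the first side and tends to zero uniformly with $\epsilon$. Hence Eq. (D1) holds for small $\epsilon>0$.

**A history on level $k$.** If $|\Theta_k|>\Theta$, there are two possibilities.

- If $\Theta_k=\Theta+2\pi n$ with $n\ge1$, we add $2\pi n$ to the first increment of the step function.
- If $\Theta_k=\Theta-2\pi n$ with $n\ge1$, then $n\pi>\Theta$, so $n\ge N$. We subtract $2\pi$ from every increment, and a further $2\pi(n-N)$ from the first.

In both cases, $e^{im}$ is unchanged. The new staircase runs monotonically from $0$ to $\Theta_k$, and its first step exceeds $\pi$ in absolute value. We approximate it in $L^1(0,d)$ by a smooth, strictly monotone function $\tilde m$ with
$$
\tilde m(0)=\frac\pi2\operatorname{sgn}\Theta_k,\qquad \tilde m(d)=\Theta_k .
$$
We keep $z(0)$ and use the history $\varphi(t-d)=\tilde m(t)-\Theta_k$. This history is monotone, joins $\varphi(0)=0$ continuously, and has lag $\tilde m(0)$. The new solution is therefore on level $k$ at time $0$.

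As the $L^1$ error tends to zero, the new solution converges to the reference solution uniformly on $[0,d]$. Since the latter does not vanish, the phases converge too. The targets and the solutions then converge uniformly on $[d,2d]$. Properties 2 and 3 are strict inequalities on compact intervals, so they hold for a sufficiently good approximation. That solution is on level $j$ at time $2d$. ∎
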